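# The Trade-off between Variance and Tail Risk among GUE-implementations in a Dynamic Social Choice Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Csóka and Viczián found the budget-balanced transfer rules that minimize total utility variance and total transfer variance among the implementations of a fixed efficient policy in Guaranteed Utility Equilibrium (GUE). We determine how far this optimality extends to other measures of risk, in their model of $N$ agents with finite independent types and simultaneous reports.

Suppose that total variance may be $k\ge2$ times its minimum. For fixed $2<p<\infty$, the best guaranteed ratio between the $L^p$ risk and its minimum has order $1+N^{1/2-1/p}/k^{1-1/p}$. For the largest deviation from the mean, and $k\le\sqrt N$, it has order $\sqrt N/k+\log N$. In particular, standard deviation and largest deviation can be approximated simultaneously within a factor of order $N^{1/6}$, and in general no better. These results hold for both utilities and transfers. Finally, in one-period problems without a public state, keeping the largest utility shortfall within a bounded factor of its minimum costs a factor of exactly $N$ in variance in the worst case.

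## 1 Introduction

In a Guaranteed Utility Equilibrium, every agent can secure his equilibrium expected utility whatever the others do (Csóka et al., 2025). The Guaranteed Utility Mechanism (GUM) of Csóka, Liu, Rodivilov and Teytelboym (2024) implements efficiency in this sense in dynamic social choice problems. Many other transfer rules do so too, and Csóka and Viczián (2026) select among them by variance. They prove that a symmetrized GUM (sym-GUM), adjusted for the public state, minimizes total utility variance. A related rule minimizes total transfer variance.

Without incentive constraints, the choice of variance would be harmless for utilities. Dividing the total payoff equally minimizes $\sum_i\mathbb E\,\phi(U^i-\mathbb EU^i)$ for every convex $\phi$ at once. One may therefore hope that some GUE-implementation is at least approximately optimal for several risk measures. Sundararajan and Yan (2010) obtain constant-factor results of this kind for a risk-averse seller. The following example shows what goes wrong under GUE.

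**Example 1 (Engineers and customers).** There are $m$ engineers and $n$ customers, and each privately observes an independent fair sign. The product $\chi$ of the engineers' signs determines which of two opposite designs is built. The sign $\omega^j$ of customer $j$ is his taste. The total payoff is
$$W=\chi\sum_{j=1}^n\omega^j .$$
One GUE-implementation gives customer $j$ the utility $\chi\omega^j$. Sym-GUM divides this term equally among customer $j$ and the engineers.

| | total utility variance | largest deviation |
|---|---|---|
| customers bear the risk | $n$ | $1$ |
| sym-GUM | $n/(m+1)$ | $n/(m+1)$ |

Under sym-GUM, even the typical deviation of an engineer is $\sqrt n/(m+1)$. No GUE-implementation escapes this conflict. For $m\approx n^{1/3}$, each one loses a factor of order at least $n^{1/6}$ in standard deviation or in largest deviation.

This paper determines the whole trade-off. Allow total variance to be $k\ge2$ times its minimum. Let $\Lambda_p(N,k)$ be the best ratio between the $L^p$ risk and its minimum that can then be guaranteed in every $N$-agent problem. Theorem 1 states that, for utilities and for transfers,
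$$\Lambda_p(N,k)\asymp 1+\frac{N^{1/2-1/p}}{k^{1-1/p}}\quad(2<p<\infty),\qquad \Lambda_\infty(N,k)\asymp\frac{\sqrt N}{k}+\log N\quad(k\le\sqrt N).$$
The constants depend only on $p$. The lower bounds apply to every GUE transfer rule, including rules tailored to the problem. The logarithm is absent in one-period problems.

The upper bounds improve on the variance minimizer. Its largest utility deviation can exceed the optimum by an arbitrary factor, already with two agents. Doubling the variance brings this factor down to $O(\sqrt N)$, whatever the horizon.

Theorem 2 treats one-sided risk in one-period problems without a public state. There the trade-off has a sharp threshold at $k=N$.

The main tool is Lemma 4. It shows that every one-period GUE division of risk can be improved, for all risk-averse agents at once, to a division with nonnegatively correlated shares. This is a counterpart of the comonotone improvement theorem of Landsberger and Meilijson (1994). Blier-Wong and Lauzier (2026) extend that theorem to constraints preserved by convex-order improvements, which the GUE constraints are not. Lemma 4 was suggested by the positivity of cross terms in second-order estimates for nonlinear elliptic equations (see Cianchi and Maz'ya, 2018).

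Analytically, we solve a discrete divergence equation nearly optimally in two norms at once. This is a $K$-closedness problem in the sense of Pisier (1992), and our concern is its dependence on the dimension $N$. The construction follows the pattern of a Calderón–Zygmund decomposition, with a step resembling the divisible sandpile of Levine and Peres (2009).

All results keep the efficient decision policy fixed and assume simultaneous reports. For $p=\infty$, $k>\sqrt N$ and an unrestricted horizon, we claim only the upper bound $O(\log N)$.

## 2 The Setup

We use the model of Csóka and Viczián (2026), abbreviated CV. The agents are $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and the periods are $0,\dots,T$. Period $t$ has a verifiable public state $\theta^0_t$, private types $\theta^i_t$ and a public decision $x_t$, all from finite sets. The initial state is fixed. Given the past, the coordinates of $\theta_{t+1}$ are independent, with laws $\mu^0(\theta_t^0,x_t)$ and $\mu^i(\theta_t^0,\theta_t^i,x_t)$.

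**Mechanism.** In each period $t\geq1$, the agents see the public state and their own types, and then report simultaneously. Decisions follow a fixed pure policy that maximizes expected total payoff under truthful reporting. The transfers $y_t^i$ depend on the public history and satisfy $\sum_iy_t^i=0$. Agent $i$'s utility is $\sum_t[u^i(\theta_t^i,x_t)+y_t^i]$.

A transfer rule is a *GUE-implementation* if no coordinated strategy of the other agents lowers a truthful agent's expected utility below its value under truthful reporting by all.

**Risk.** Unless stated otherwise, probabilities refer to truthful reporting, and null paths are discarded. For a profile $X=(X^i)_{i\in\mathcal I}$ of random variables, put
$$\|X\|_p=\Big(\sum_i\mathbb E|X^i|^p\Big)^{1/p},\qquad \|X\|_\infty=\max_{i,\theta}|X^i(\theta)|.$$
For a single random variable, $\|\cdot\|_p$ is the usual norm.

Let $\mathcal U$ be the set of utility profiles of GUE-implementations, with each coordinate centered at its mean. Let $\mathcal Y$ be the corresponding set of centered total transfer profiles. For $\mathcal X\in\{\mathcal U,\mathcal Y\}$, write $\mathrm{OPT}_p=\min_{X\in\mathcal X}\|X\|_p$. Theorems 1 and 2 of CV identify the profiles attaining $\mathrm{OPT}_2$.

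**Definition 1 (The trade-off).** Fix $p\in(2,\infty]$ and the choice of utilities or transfers. A profile $X\in\mathcal X$ is *$(k,\Lambda)$-optimal* if
$$\|X\|_2^2\le k\,\mathrm{OPT}_2^2\qquad\text{and}\qquad\|X\|_p\le\Lambda\,\mathrm{OPT}_p .$$
Let $\Lambda_p(N,k)$ be the infimum of the $\Lambda\ge1$ for which every $N$-agent problem, of any horizon, has such a profile.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $p$.

## 3 Characterization of the attainable profiles

Let $\mathcal F_t$ be generated by the states up to period $t$. For $H\subseteq\mathcal I$, let $\mathcal F_{t,H}$ be generated by $\mathcal F_{t-1}$, $\theta^0_t$ and $(\theta_t^j)_{j\in H}$. For each agent $i$, the increment $\Delta_tX=\mathbb E[X\mid\mathcal F_t]-\mathbb E[X\mid\mathcal F_{t-1}]$ is the sum of
$$\begin{aligned}
P_tX&=\mathbb E[X\mid\mathcal F_{t,\emptyset}]-\mathbb E[X\mid\mathcal F_{t-1}],\\
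O_t^iX&=\mathbb E[X\mid\mathcal F_{t,\mathcal I\setminus\{i\}}]-\mathbb E[X\mid\mathcal F_{t,\emptyset}],\\
D_t^iX&=\mathbb E[X\mid\mathcal F_t]-\mathbb E[X\mid\mathcal F_{t,\mathcal I\setminus\{i\}}].
\end{aligned}$$
These are the effects of the public state, the other agents' types and agent $i$'s own type. For fixed $i$, the operators are mutually orthogonal projections.

Let $Q^i$ be agent $i$'s centered total payoff before transfers, and let $W=\sum_iQ^i$.

**Lemma 1 (Attainable profiles).** *We have $\mathcal Y=\mathcal U-Q$ and*
$$\mathcal U=\Big\{U:\ \textstyle\sum_iU^i=W,\ \ \mathbb EU^i=0\text{ and }O_t^iU^i=0\text{ for all }i,t\Big\}.$$

*Proof.* The first identity is immediate, and the inclusion $\subseteq$ is Proposition 2 of CV. Under full support, the converse follows from their Proposition 3. Appendix A.1 treats the general case. ∎

In particular, both sets are affine spaces, so the minima $\mathrm{OPT}_p$ are attained. The next two lemmas let us specify an example by $W$ alone and consider only utilities.

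**Lemma 2 (Every total payoff occurs).** *Suppose that agent $i$ privately draws $\omega_t^i$ in period $t$, where all draws are independent and finitely valued. Every centered function $W$ of the draws arises in a problem with no public state and with $Q^i=W/N$ for all $i$.*

*Proof.* Let a type record the agent's draws so far. Let a decision $x$ be a possible array of all the draws. Payoffs vanish before period $T$. In period $T$, agent $i$ receives $W(x)/N-M\mathbf 1[x^i\ne\omega^i]$, where $M>2\max|W|$. The efficient final decision is $x=\omega$. ∎

**Lemma 3 (From transfers to utilities).** *Suppose that $Q^i=W/N$ for all $i$, and that $k,\Lambda\ge1$. If $Y\in\mathcal Y$ is $(k,\Lambda)$-optimal, then $Y+Q\in\mathcal U$ is $(9k,3\Lambda)$-optimal.*

*Proof.* For $q\in\{2,p\}$, Jensen's inequality gives $\|Q\|_q\le\mathrm{OPT}_q(\mathcal U)$. Hence $\mathrm{OPT}_q(\mathcal Y)\le2\,\mathrm{OPT}_q(\mathcal U)$. Now apply the triangle inequality to $Y+Q$. ∎

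## 4 Lower bounds for all GUE-implementations

Without a public state, every $U\in\mathcal U$ satisfies $U^i=\sum_tD_t^iU^i$. Thus, for every random variable $\varphi$,
$$\mathbb E[W\varphi]=\sum_i\mathbb E\Big[U^i\sum_tD_t^i\varphi\Big].\tag{1}$$
Both lower bounds come from a suitable choice of $\varphi$.

### 4.1 One period

**Proposition 1 (Static lower bound).** *In Example 1, let $m\ge4k$ and $2<p\le\infty$. Every $(k,\Lambda)$-optimal utility profile has*
$$\Lambda\ge\frac{n^{1/2-1/p}}{2m^{1-1/p}}.$$

*Proof.* By Lemma 1, the engineers can share $W$ equally, so $\mathrm{OPT}_2^2\le n/m$. The customers can also bear their own terms, so $\mathrm{OPT}_p\le n^{1/p}$.

Take $\varphi=W$ in (1). We have $D^i_1W=W$ for an engineer and $D^j_1W=\chi\omega^j$ for a customer. Since $\mathbb EW^2=n$, Hölder's inequality gives
$$n\le\sqrt n\,m^{1-1/p}\|U\|_p+\sqrt n\,\|U\|_2.$$
If $\|U\|_2^2\le kn/m\le n/4$, then $\|U\|_p\ge\sqrt n/(2m^{1-1/p})$. ∎

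### 4.2 Many periods

**Note 1 (Exact variance minimization).** For utilities, $\Lambda_\infty(2,1)=\infty$.

To see this, let $T$ be even and let both agents draw fair signs. The total payoff increases by $\omega_t^1$ in odd periods and by $\omega_t^1\omega_t^2$ in even periods. It stops changing after the first increment that breaks the pattern $+1,-1,+1,\dots$. Then $|W|\le2$, and agent 1 can bear all of $W$. The unique variance minimizer instead gives agent 2 half of each even increment and none of the odd ones. On the alternating path, he receives $-T/4$.

The next result shows that a logarithmic loss remains even with a large variance allowance. In the example, keeping utilities bounded requires side bets whose variance far exceeds that of the total payoff.

**Proposition 2 (Dynamic lower bound).** *For all sufficiently large $N$, there is an $N$-agent problem as in Lemma 2 in which every $U\in\mathcal U$ with $\|U\|_2^2\le9\sqrt N\,\mathrm{OPT}_2^2$ satisfies $\|U\|_\infty\ge c\log N\cdot\mathrm{OPT}_\infty$.*

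*Proof.* There are $r$ rounds. Each consists of one *payoff period* followed by $2n^2$ *betting periods*. The agents are $n$ customers, $m$ engineers, and a different bettor for each betting period. Any remaining agents play no role. Everyone draws a fair sign in every period. Let $\Gamma_t$ be the set of customers active at the start of period $t$; initially all are active.

- In a payoff period, let $\zeta_t^i$ be the product of $\omega^i_t$ and the engineers' current signs. Customer $i\in\Gamma_t$ stays active if and only if $\zeta_t^i=1$.
- In a betting period with bettor $j$, let $\xi_t=\omega_t^j\prod_{i\in\Gamma_t}\omega_t^i$. The signs $\xi_t$ of a round drive a simple random walk, started at $0$ and stopped at $\pm n$. If the walk is not at $+n$ when the round ends, all customers become inactive.

Inactive customers never return. The total payoff is
$$W=\sum_{t\text{ payoff}}\ \sum_{i\in\Gamma_t}\zeta_t^i .$$
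Let $\beta$ be the probability that a walk ends at $+n$. The expected exit time is $n^2$, so Markov's inequality and symmetry give $1/4\le\beta\le1/2$. A customer is active at the end with probability $\alpha=(\beta/2)^r\ge8^{-r}$.

*The two optima.* The engineers can share $W$ equally, and $\mathbb EW^2=\sum_{\ell=1}^rn(\beta/2)^{\ell-1}\le2n$. Hence $\mathrm{OPT}_2^2\le2n/m$.

For the other optimum, give each active customer $\zeta_t^i$ in a payoff period. In a betting period in which the walk is still running, give him $-\xi_t/n$, and give the bettor $|\Gamma_t|\xi_t/n$. Each increment is odd in its recipient's current sign, so this profile lies in $\mathcal U$. An active customer starts each round with total zero, and his total always lies in $[-1,2]$. Thus $\mathrm{OPT}_\infty\le2$.

*The test function.* Let $I^i$ indicate that customer $i$ is active at the end. Then
$$\Delta_tI^i=\mathbf 1[i\in\Gamma_t]\,\gamma_t\zeta_t^i\quad\text{or}\quad\Delta_tI^i=\mathbf 1[i\in\Gamma_t]\,\gamma_t\xi_t$$
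in payoff and betting periods, respectively. Here $\gamma_t$ is $\mathcal F_{t-1}$-measurable and does not depend on $i$. In the payoff period of round $\ell$, we have $\gamma_t=(\beta/2)^{r-\ell+1}$. In its betting periods, the $\gamma_t\xi_t$ are the increments of the $[0,1]$-valued martingale
$$(\beta/2)^{r-\ell}\,\mathbb P(\text{the walk of round }\ell\text{ ends at }+n\mid\mathcal F_t).$$

Set $\varphi=\varphi'+\varphi''$, where
$$\varphi'=\sum_{t\text{ payoff}}\gamma_t\Delta_tW,\qquad\varphi''=\sum_{t\text{ betting}}\gamma_t\xi_t .$$
In every payoff period, $\gamma_t\mathbb E|\Gamma_t|=n\alpha$. Therefore
$$\mathbb E[W\varphi]=rn\alpha,\qquad\mathbb E(\varphi')^2\le n\alpha,\qquad\sum_{t\text{ betting}}\mathbb E\gamma_t^2\le r .$$
The variable $\sum_tD_t^i\varphi$ equals $I^i-\alpha$ for a customer, $\varphi'$ for an engineer, and $\gamma_t\xi_t$ for the bettor of period $t$. It vanishes for the other agents. Since $\mathbb EU^i=0$, identity (1) gives
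$$rn\alpha\le\|U\|_\infty\big(n\alpha+m\sqrt{n\alpha}\big)+\sqrt r\,\|U\|_2 .\tag{2}$$

*The parameters.* Take
$$r=\Big\lfloor\tfrac1{60}\log_2N\Big\rfloor,\qquad n=\Big\lfloor\sqrt{N/(4r)}\Big\rfloor,\qquad m=\big\lfloor\sqrt{n\alpha}\big\rfloor .$$
Then $\alpha\ge N^{-1/20}$. For large $N$, we have $m\ge1$ and $2n^2r+n+m\le N$.

If $\|U\|_\infty\le r/4$, then (2) gives $\|U\|_2\ge n\alpha/2$. Consequently,
$$\frac{\|U\|_2^2}{\mathrm{OPT}_2^2}\ge\frac{mn\alpha^2}{8}\ge\frac{n^{3/2}\alpha^{5/2}}{16}\ge\frac{cN^{5/8}}{(\log N)^{3/4}}>9\sqrt N$$
for large $N$. So the variance constraint forces $\|U\|_\infty>r/4\ge(r/8)\,\mathrm{OPT}_\infty$. ∎

## 5 Merging two implementations in one period

In this section, $\theta=(\theta^1,\dots,\theta^N)$ has a product law with full support on a finite product set. Write $\mathbb E_i$ for averaging over $\theta^i$. A *share vector* is a profile $v$ with $\mathbb E_iv^i=0$ for every $i$. For $T=1$ and no public state, $\mathcal U$ is exactly the set of share vectors with sum $W$.

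We will combine a share vector of small variance with one of small $L^p$ norm. We first cap the former, which unbalances the budget. We then use the latter to spread out the imbalance where it is too large. Finally, we divide the remaining imbalance into nonnegatively correlated shares. We begin with this last step.

### 5.1 Nonnegatively correlated shares

An *averaging operator* is a positivity-preserving linear map $K$ on random variables with $K1=1$ and $\mathbb E[KX]=\mathbb EX$. By Jensen's inequality, $\mathbb E\phi(KX)\le\mathbb E\phi(X)$ for every convex $\phi$. In particular, $K$ contracts every $L^q$ norm. The averaging operators form a polytope that is closed under composition.

**Lemma 4 (Correlation improvement).** *For every share vector $v$, there are averaging operators $K^i$ such that $w^i=K^iv^i$ is a share vector with the same sum as $v$, and $\mathbb E[w^iw^j]\ge0$ for all $i,j$. In particular,*
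$$\|w\|_2^2\le\mathbb E\Big(\sum_iv^i\Big)^2.$$

*Proof.* Let $\mathcal C^i$ be the polytope of all images of $v^i$ under averaging operators. Let $w$ minimize $\frac12\|w\|_2^2$ subject to
$$w^i\in\mathcal C^i,\qquad \mathbb E_iw^i=0,\qquad \sum_iw^i=\sum_iv^i .$$
The vector $v$ is feasible, and the constraints are polyhedral, so Lagrange multipliers exist. That is, there are functions $z$, $h^i$ and $e^i$, with $h^i$ not depending on $\theta^i$, such that
$$w^i+e^i=z-h^i,\qquad\mathbb E[e^i(w'-w^i)]\le0\quad\text{for all }w'\in\mathcal C^i .$$

Obtain $w'\in\mathcal C^i$ by replacing the values of $w^i$ at two points $\theta,\theta'$ by their probability-weighted average. The inequality becomes
$$\big(e^i(\theta)-e^i(\theta')\big)\big(w^i(\theta)-w^i(\theta')\big)\ge0 .$$
Thus $w^i(\theta)>w^i(\theta')$ implies $(z-h^i)(\theta)>(z-h^i)(\theta')$. It follows that $w^i=\psi_i(z-h^i)$ for a nondecreasing function $\psi_i$, which we extend continuously and monotonically to $\mathbb R$. Since $\mathbb Ew^i=0$, the function $\psi_i$ has a zero.

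Fix $i\ne j$ and condition on all other coordinates. Now $h^j$ depends only on $\theta^i$, and $h^i$ only on $\theta^j$. By the intermediate value theorem, there is a constant $\gamma$ for which $a=\psi_i(h^j+\gamma)$ has mean zero. Put $b=\psi_j(h^i+\gamma)$.

Both $w^i-a$ and $w^j-b$ have, weakly, the sign of $z-h^i-h^j-\gamma$. Hence
$$0\le\mathbb E[(w^i-a)(w^j-b)]=\mathbb E[w^iw^j]-\mathbb E[w^ib]-\mathbb E[aw^j]+\mathbb Ea\,\mathbb Eb .$$
The last three terms vanish, because $b$ does not depend on $\theta^i$, $a$ does not depend on $\theta^j$, and $\mathbb Ea=0$. Averaging over the other coordinates completes the proof. ∎

### 5.2 Spreading a large imbalance

**Lemma 5 (Overflow).** *Let $F$ be a share vector with sum $f$, and let $M>0$. There are linear operators $S^i$ such that, with $R=f-\sum_iS^iF^i$, the following hold for every random variable $X$.*

1. *$\mathbb E_iS^iX=0$ and $\|X-S^iX\|_2\le\|X\|_2$. Also, $\|S^iX\|_q\le2\|X\|_q$ for $1\le q\le\infty$.*
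2. *$|R|\le M$ and $\mathbb ER^2\le\mathbb E[Rf]$.*
3. *$\|S^iX\|_2\le2\|X\|_p\,(2\,\mathbb ER^2/M^2)^{1/2-1/p}$ for $2<p\le\infty$.*

*Proof.* Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ redrawn independently. Assign a weight $\lambda\in[0,1]$ to each unordered pair of points that differ in exactly one coordinate, and set $\lambda(\theta,\theta)=0$. Define
$$S^iX(\theta)=\mathbb E\big[\lambda(\theta,\theta^{(i)})\big(X(\theta)-X(\theta^{(i)})\big)\,\big|\,\theta\big].$$
The $L^q$ bound is immediate. Exchanging $\theta$ and $\theta^{(i)}$ gives $\mathbb E_iS^iX=0$ and
$$\mathbb E[X'\,S^iX]=\tfrac12\mathbb E\big[\lambda(\theta,\theta^{(i)})\big(X(\theta)-X(\theta^{(i)})\big)\big(X'(\theta)-X'(\theta^{(i)})\big)\big].\tag{3}$$
So $S^i$ is self-adjoint with spectrum in $[0,1]$. This proves part 1 for any weights.

If all weights equal $1$, then $S^iF^i=F^i$ and $R=0$. We may therefore choose weights of least sum subject to $|R|\le M$.

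Consider a pair of positive weight that differs in coordinate $i$. By minimality, $F^i$ takes different values on it, say $F^i(\theta)>F^i(\theta')$. Lowering its weight slightly raises $R(\theta)$, lowers $R(\theta')$, and changes no other value. This must violate the constraint, so
$$R(\theta)=M\quad\text{or}\quad R(\theta')=-M.\tag{4}$$
In both cases $R(\theta)\ge R(\theta')$. By (3), $\mathbb E[R\,S^iF^i]\ge0$. Summing over $i$ proves part 2.

Finally, (4) gives
$$\mathbb P\big(\lambda(\theta,\theta^{(i)})>0\big)\le2\,\mathbb P(|R|=M)\le2\,\mathbb ER^2/M^2 .$$
Part 3 follows from the inequalities of Jensen and Hölder. ∎

### 5.3 The merged share vector

The set $J$ in the next lemma will consist of the agents who have already accumulated too much risk.

**Lemma 6 (One-period merging).** *Let $g$ and $v$ be share vectors with the same sum, and put $s=\|g\|_2$. Let $\kappa,\tau>0$, $2<p\le\infty$, and $J\subseteq\mathcal I$ with $|J|\le\kappa$. There is a share vector $w=a+b$ with that sum such that all $a^i$ and $b^i$ have mean zero, and:*

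1. *$\|a^i\|_q\le5\|v^i\|_q$ for $1\le q\le\infty$;*
2. *$|b^i|\le12\tau$ and $\|b^i\|_2\le6\|g^i\|_2$, and $b^i=0$ for $i\in J$;*
3. *$\|w\|_2\le(1+2\sqrt\kappa)s+2\|v\|_p\big(8Ns^2/(\kappa\tau^2)\big)^{1/2-1/p}$.*

*Proof.* Put $g_0^i=(\mathrm{Id}-\mathbb E_i)\big(g^i\mathbf 1[|g^i|\le\tau]\big)$ for $i\notin J$, and $g_0^i=0$ for $i\in J$. This is a share vector with $|g_0^i|\le2\tau$ and $\|g_0^i\|_2\le\|g^i\|_2$.

The sum of $F=v-g_0$ is $f_1+f_2$, where
$$f_1=\sum_{i\notin J}(\mathrm{Id}-\mathbb E_i)\big(g^i\mathbf 1[|g^i|>\tau]\big),\qquad f_2=\sum_{i\in J}g^i .$$
Here $\|f_1\|_1\le2s^2/\tau$ and $\|f_2\|_2\le\sqrt\kappa\,s$. Apply Lemma 5 with $M=\kappa\tau$. Its second part gives
$$\|R\|_2^2\le2\kappa s^2+\sqrt\kappa\,s\|R\|_2,$$
so $\|R\|_2\le2\sqrt\kappa\,s$.

The profile $(F^i-S^iF^i)_i$ is a share vector with sum $R$. Let $K^i$ be the operators that Lemma 4 supplies for it, and define
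$$w^i=(\mathrm{Id}-S^i)g_0^i+S^iv^i+K^i(\mathrm{Id}-S^i)F^i .\tag{5}$$
This is a share vector with sum $\sum_ig_0^i+\sum_iS^iF^i+R=\sum_iv^i$.

As profiles, the first and third terms of (5) have $L^2$ norms at most $s$ and $\|R\|_2$. For the second, use part 3 of Lemma 5 and
$$\Big(\sum_i\|v^i\|_p^2\Big)^{1/2}\le N^{1/2-1/p}\|v\|_p .$$
This proves part 3.

The operator $H^i=S^i+K^i(\mathrm{Id}-S^i)$ preserves means and has norm at most $5$ on every $L^q$. Also, $w^i=g_0^i+H^iF^i$. Thus $a^i=H^iv^i$ and $b^i=(\mathrm{Id}-H^i)g_0^i$ satisfy parts 1 and 2. ∎

## 6 The trade-off between variance and tail risk

We use the Burkholder–Rosenthal inequality (Burkholder, 1973; Hall and Heyde, 1980, Theorem 2.12). For martingale differences $d_t$ and $2\le p<\infty$, it states that
$$\mathbb E\Big|\sum_td_t\Big|^p\asymp\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^{p/2}+\sum_t\mathbb E|d_t|^p .\tag{6}$$

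**Proposition 3 (Dynamic merging).** *Let $\mathcal X\in\{\mathcal U,\mathcal Y\}$, $G,V\in\mathcal X$, $2<p\le\infty$ and $\kappa>0$. Put $\rho=N^{1/2-1/p}/\kappa^{1-1/p}$. Let $L=1$ if $p<\infty$ or $T=1$, and let $L=\lceil\log_4(N+N/\kappa)\rceil$ otherwise. Then some $X\in\mathcal X$ satisfies*
$$\|X\|_2\le(1+C\sqrt\kappa)\|G\|_2,\qquad\|X\|_p\le C(\rho+L)\|V\|_p .$$

*Proof.* If $G$ or $V$ vanishes, take $X=0$. Otherwise scale the payoffs so that $\|V\|_p=1$, and put $\sigma=\|G\|_2$. Define $\tau$ by $\tau^{1-2/p}\sigma^{2/p}=\rho$. Then
$$\Big(\frac{N\sigma^2}{\kappa\tau^2}\Big)^{1/2-1/p}=\sqrt\kappa\,\sigma .\tag{7}$$

With $\bar V=\frac1N\sum_jV^j$, let
$$c_t^i=P_t\bar V+O_t^iV^i,\qquad g_t^i=D_t^iG^i,\qquad v_t^i=D_t^iV^i .$$
By Lemma 1, $c_t$ is unchanged if it is computed from $G$ instead of $V$. Conditionally on $\mathcal F_{t,\emptyset}$, the profiles $g_t$ and $v_t$ are share vectors with the same sum. Orthogonality and Jensen's inequality give
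$$\sum_t\big(\|c_t\|_2^2+\|g_t\|_2^2\big)\le\sigma^2 .\tag{8}$$

*Construction.* We recursively build martingale profiles $A_t$ and $B_t$, starting from zero. Put $J_t=\{i:|B_t^i|>\tau\}$. Let $\nu$ be the first time $t$ at which one of the following holds:

- $|J_t|>\kappa$;
- $p=\infty$ and $\max_i|A_t^i|>52L$;
- $t=T$.

In each period $t\le\nu$, apply Lemma 6 conditionally on $\mathcal F_{t,\emptyset}$ to $g_t$, $v_t$ and $J_{t-1}$. It gives $w_t=a_t+b_t$. Set
$$A_t=A_{t-1}+c_t+a_t,\qquad B_t=B_{t-1}+b_t .$$
After $\nu$, keep $A$ and $B$ constant, put $w_t=0$, and follow the increments of $V$. The resulting profile is
$$X=A_T+B_T+\big(V-\mathbb E[V\mid\mathcal F_\nu]\big).$$
Its increments satisfy
$$\Delta_t(X^i-V^i)=\mathbf 1[t\le\nu]\big(P_t(\bar V-V^i)+w_t^i-v_t^i\big).$$
These sum to zero over $i$ and are annihilated by $O_t^i$. Hence $X\in\mathcal X$ by Lemma 1.

*The $L^p$ norm.* Once $i$ enters $J_t$, the variable $B^i$ no longer moves. So $|B_T^i|\le13\tau$. Orthogonality of increments gives $\|B_T\|_2\le6\sigma$. Therefore
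$$\|B_T\|_p\le(13\tau)^{1-2/p}(6\sigma)^{2/p}\le13\rho .$$

Write $\|\cdot\|_{q,t}$ for the $L^q$ norm conditional on $\mathcal F_{t-1}$. Part 1 of Lemma 6 yields
$$\|\Delta_tA_T^i\|_{q,t}\le12\|\Delta_tV^i\|_{q,t}+\|\Delta_t\bar V\|_{q,t}.\tag{9}$$
For $p<\infty$, use (9) with $q=2$ and $q=p$ in (6). Since $N\,\mathbb E|\bar V|^p\le1$, we get $\|A_T\|_p\le C$. For $p=\infty$, (9) bounds the increments of $A^i$ by $26$, so $\|A_T\|_\infty\le52L+26$.

The last term of $X$ has $L^p$ norm at most $2$. This proves the bound on $\|X\|_p$.

*Variance up to $\nu$.* Let $s_t$ and $\ell_t$ be the norms $\|g_t\|_2$ and $\|v_t\|_p$ conditional on $\mathcal F_{t,\emptyset}$. For $p<\infty$, (6) gives $\sum_t\mathbb E\ell_t^p\le C$. For $p=\infty$, we have $\ell_t\le2$. In either case, Hölder's inequality, (8) and (7) give
$$\Big(\sum_t\mathbb E\Big[\ell_t^2\Big(\frac{8Ns_t^2}{\kappa\tau^2}\Big)^{1-2/p}\Big]\Big)^{1/2}\le C\Big(\frac{N\sigma^2}{\kappa\tau^2}\Big)^{1/2-1/p}=C\sqrt\kappa\,\sigma .$$
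By part 3 of Lemma 6 and Minkowski's inequality,
$$\Big(\sum_t\|w_t\|_2^2\Big)^{1/2}\le\Big(\sum_t\|g_t\|_2^2\Big)^{1/2}+C\sqrt\kappa\,\sigma .$$
The variables $c_t^i$ and $w_t^i$ are conditionally orthogonal. Together with (8), this shows
$$\|A_T+B_T\|_2\le(1+C\sqrt\kappa)\sigma .\tag{10}$$

*Variance after $\nu$.* There is none if $T=1$, so assume $T>1$. By Hölder's inequality,
$$\big\|V-\mathbb E[V\mid\mathcal F_\nu]\big\|_2^2\le\sum_i\mathbb E\big[(V^i)^2\mathbf 1[\nu<T]\big]\le\big(N\,\mathbb P(\nu<T)\big)^{1-2/p}.\tag{11}$$
Markov's inequality gives $\mathbb P(|J_\nu|>\kappa)\le36\sigma^2/(\kappa\tau^2)$. By (7), this event contributes at most $36\kappa\sigma^2$ to (11). The proof is complete for $p<\infty$.

For $p=\infty$, we bound the other cause of stopping by the standard John–Nirenberg argument. Since $|V^i|,|\bar V|\le1$, (9) shows that the conditional variance of $A^i_T$ at any stopping time is at most $13^2$.

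When $|A^i|$ first exceeds $52j$, it is at most $52j+26$. By Kolmogorov's maximal inequality, it later exceeds $52(j+1)$ with conditional probability at most $1/4$. The same inequality bounds the probability of ever exceeding $52$ by $\mathbb E(A_T^i)^2/52^2$. Thus
$$\mathbb P\Big(\max_{i,t}|A_t^i|>52L\Big)\le4^{-L}\|A_T\|_2^2\le C\,4^{-L}(1+\kappa)\sigma^2\le\frac{C\kappa\sigma^2}{N},$$
where the second inequality uses (10) and $\|B_T\|_2\le6\sigma$. So (11) is again at most $C\kappa\sigma^2$. ∎

**Theorem 1 (The trade-off).** *Let $N\ge2$ and $k\ge2$. The following hold for utilities and for transfers.*

1. *For $2<p<\infty$,*
$$\Lambda_p(N,k)\asymp1+\frac{N^{1/2-1/p}}{k^{1-1/p}}.$$
2. *If only problems with $T=1$ are considered, the same formula holds for all $2<p\le\infty$.*
3. *For an unrestricted horizon and $k\le\sqrt N$,*
$$\Lambda_\infty(N,k)\asymp\frac{\sqrt N}{k}+\log N .$$
*The upper bound holds for every $k\ge2$.*

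*Proof.* For the upper bounds, let $G$ attain $\mathrm{OPT}_2$ and let $V$ attain $\mathrm{OPT}_p$. Apply Proposition 3 with $\kappa$ defined by $1+C\sqrt\kappa=\sqrt k$. Since $k\ge2$, we have $\kappa\asymp k$ and $L\le C\log N$.

For the lower bounds, first consider utilities. If $k\le N/10$, apply Proposition 1 with $m=\lceil4k\rceil$ and $n=N-m\ge N/2$. If $k>N/10$, then $N^{1/2-1/p}/k^{1-1/p}\le10$, and $\Lambda_p\ge1$ suffices. Proposition 2 supplies the logarithm in part 3, in fact for all $k\le9\sqrt N$. Bounded values of $N$ affect only the constants.

All these examples can be realized as in Lemma 2. Lemma 3 then gives the lower bounds for transfers. ∎

**Corollary 1 (Simultaneous approximation).** *Fix $2<p\le\infty$, and consider either utilities or transfers. The least $\lambda$ such that every $N$-agent problem has a profile with $\|X\|_2\le\lambda\,\mathrm{OPT}_2$ and $\|X\|_p\le\lambda\,\mathrm{OPT}_p$ satisfies*
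$$\lambda\asymp N^{\frac{p-2}{6p-4}}.$$
*The exponent is $1/10$ for $p=4$, and is read as $1/6$ for $p=\infty$.*

*Proof.* For the upper bound, take $k=\max\{2,N^{(p-2)/(3p-2)}\}$ in Theorem 1. For the lower bound, part 2 with $k=2\lambda^2$ gives $\lambda^{3-2/p}\ge cN^{1/2-1/p}$. ∎

## 7 One-sided risk

The norms above count gains and losses alike. The *shortfall* of a utility profile is
$$\operatorname{sh}(U)=\max_{i,\theta}\big(-U^i(\theta)\big).$$
It is the largest amount by which an agent can fall below his guaranteed expected utility. Let $\operatorname{sh}^*$ be its minimum over $\mathcal U$.

**Theorem 2 (The cost of bounded shortfall).** *Consider problems with $N\ge2$ agents, $T=1$ and no public state.*

1. *Every such problem has a profile $U\in\mathcal U$ with $\operatorname{sh}(U)=\operatorname{sh}^*$ and $\|U\|_2^2\le N\,\mathrm{OPT}_2^2$.*
2. *For every $1\le k<N$ and $1\le\Lambda<\infty$, there is such a problem in which every $U\in\mathcal U$ with $\operatorname{sh}(U)\le\Lambda\operatorname{sh}^*$ has $\|U\|_2^2>k\,\mathrm{OPT}_2^2$.*

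*Proof.* For part 1, apply Lemma 4 to a profile of least shortfall. Averaging operators do not increase shortfall. The resulting profile satisfies
$$\|U\|_2^2\le\mathbb EW^2\le N\,\mathrm{OPT}_2^2,$$
where the last step is the Cauchy–Schwarz inequality.

For part 2, let $0<\delta\le\eta<1$. The draws $\omega^i\in\{0,1\}$ have mean $\eta$ for $i<N$ and mean $\delta$ for $i=N$. Using Lemma 2, take
$$W=\delta^{-1}\prod_i\omega^i-\eta^{N-1}.$$
The GUM profile
$$V^i=\mathbb E[W\mid\omega^1,\dots,\omega^i]-\mathbb E[W\mid\omega^1,\dots,\omega^{i-1}]$$
satisfies $V^i\ge-1$. Hence $\operatorname{sh}^*\le1$.

Let $Z=\delta^{-1}\prod_i(\omega^i-\mathbb E\omega^i)$, so that $\mathbb E_iZ=0$ for every $i$. Subtract $Z$ from $V^N$ and give every agent $Z/N$. This is another profile in $\mathcal U$. Since $Z$ is orthogonal to $V^1,\dots,V^{N-1}$ and to $V^N-Z$,
$$\mathrm{OPT}_2^2\le\mathbb EW^2-\Big(1-\frac1N\Big)\mathbb EZ^2\le\frac{\eta^{N-1}}\delta\Big(\frac1N+N\eta\Big).$$
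Here we used $\mathbb EW^2\le\eta^{N-1}/\delta$ and $\mathbb EZ^2=(1-\delta)(1-\eta)^{N-1}\eta^{N-1}/\delta$.

Now suppose that $\operatorname{sh}(U)\le\Lambda$. For $i<N$, the identity $\mathbb E_iU^i=0$ gives $U^i(1,\dots,1)\le\Lambda/\eta$. Hence
$$U^N(1,\dots,1)\ge\delta^{-1}-1-N\Lambda/\eta .$$
This state has probability $\eta^{N-1}\delta$. For fixed $\eta$ and $\delta\to0$, uniformly over such $U$,
$$\frac{\|U\|_2^2}{\mathrm{OPT}_2^2}\ge\frac{1-o(1)}{1/N+N\eta}.$$
Choose $\eta$ with $k(1/N+N\eta)<1$, and then choose $\delta$ small enough. ∎

## A Supplementary calculations

### A.1 Proof of the converse inclusion in Lemma 1

Let $U$ satisfy the stated conditions. Let $U_0$ be the centered utility profile of GUM, and put $Z=U-U_0$. Then
$$\sum_i\Delta_tZ^i=0,\qquad\Delta_tZ^i=P_tZ^i+D_t^iZ^i .$$

We add the following transfers to GUM in period $t\geq1$. If the public history up to and including $\theta_t^0$ has probability zero under truthful reporting, add nothing. Otherwise, replace each current report outside the support of its conditional law by a fixed element of that support. Then pay agent $i$ the value of $\Delta_tZ^i$ at the resulting history. These transfers are budget-balanced, and they add up to $Z^i$ under truthful reporting.

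Suppose that $i$ is truthful and the others use any coordinated strategy. Given the past, the public state has the law computed from the public history. So the payment $P_tZ^i$ has mean zero.

Condition also on the public state and on the others' current types and reports. By independence and simultaneous reporting, $i$'s type still has the law computed from the public history. So the payment $D_t^iZ^i$ has mean zero as well.

The added transfers therefore never change a truthful agent's expected utility. The new rule is a GUE-implementation with profile $U$. ∎
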